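\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{alg}[definition]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}
\title{Complexity of the set-valued Bellman recursion for bounded and unbounded convex projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The set-valued Bellman principle computes a convex set by a backward recursion in which every step is a convex projection. We determine the cost of approximating the result in every fixed dimension $a\ge2$, for stages that contain a unit ball around the origin. If the stages lie in a ball of radius $\kappa$, then $\kappa^{(a-2)/2}$ scalarizations are sufficient and in general necessary, up to factors polynomial in the number of stages, the inverse accuracy and $\log\kappa$. If the stages may be unbounded, the problem with polyhedral data is PSPACE-complete for $a=2$ and EXPTIME-complete for $a\ge3$. Hence, unconditionally, no notion of approximation for unbounded convex sets gives a polynomial-time implementation of the general recursion in dimension three.
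\end{abstract}

\section{Introduction}

This paper is about convex projections that are solved one after another, with the result of each entering the constraints of the next. The set-valued Bellman principle \cite{FR17,KR21} leads to such recursions. At each node $s$ of a lattice, with successors $s_1,\dots,s_b$, one has to compute
\begin{equation}\label{intro}
V_s=\{y\in\R^a:\ \exists\, y_j\in V_{s_j}\text{ with }(y,y_1,\dots,y_b)\in X_s\},
\end{equation}
where $X_s$ is convex. One problem on an exponentially large scenario tree is thereby replaced by a short list of problems in fixed dimension.

The sets in \eqref{intro} can be unbounded. This is why Kov\'a\v{c}ov\'a and Rudloff \cite{KR23} developed a method for unbounded convex projections. Following \cite{WURKH23,D22}, it approximates points to a tolerance $\epsilon$ and the recession cone to a tolerance $\delta$. Another concept, based on homogenization, is studied in \cite{DL23,DKL26}. All these works treat a single step. They leave open whether approximate steps can be assembled into an efficient method for the whole recursion.

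Answers are known under additional structure. For dynamic risk measures, \cite{FR17} gives an error bound that grows linearly with the horizon. Dual dynamic programming is polynomial in the horizon for Lipschitz value functions on compact state spaces of fixed dimension \cite{L22,ZS22}, and \cite{HN19} gives an approximation scheme for scalar states. The hardness results for stochastic programming in \cite{DS06,HKW16} let the dimension grow or the probabilities depend on the decisions.

We answer the question for every fixed $a\ge2$, assuming that each $X_s$ contains a unit ball around the origin. The errors $\epsilon$ then do not accumulate at all (Theorem~\ref{thm:stable}). The cost is governed by the radius $\kappa$ of the stages: the number of scalarizations grows like $\kappa^{(a-2)/2}$, and this exponent is optimal (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For rational polyhedral stages, approximating one weighted sum over the final set within a factor of two has the following complexity (Theorems~\ref{thm:bounded}, \ref{thm:main} and~\ref{thm:two}).
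\begin{center}
\begin{tabular}{c|ccc}
 & $\kappa$ in unary & $\kappa$ in binary & unbounded stages\\ \hline
$a=2$ & polynomial & polynomial & PSPACE-complete\\
$a\ge3$ & polynomial & PSPACE-complete & EXPTIME-complete
\end{tabular}
\end{center}
The last entry is the main result. In dimension three, the unbounded recursion is as hard as any problem that can be solved by writing out the scenario tree. The proof stores a nonconvex map $f:\R\to\R$ in three planar convex sets, in such a way that one Bellman step turns $f$ into $f\circ f$.

Several ingredients are classical. Mixing with a strictly feasible point is Robinson's argument \cite{R75}. Our algorithm combines geometric grids, as used for Pareto sets in \cite{PY00}, with the construction of Bronshtein and Ivanov \cite{BI75}. The PSPACE lower bounds use circuits over sets of integers, see \cite{MW07}. Piecewise affine maps simulate Turing machines in \cite{KCG94}, and repeated folding produces circles and parabolas in \cite{BN01,Y17}.

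\section{Preliminaries}

As in \cite{KR23}, $\|\cdot\|$ is the $\ell_1$ norm, $B_r\subseteq\R^a$ is its closed ball of radius $r$ around the origin, $d_H$ is the Hausdorff distance and $V_\infty$ is the recession cone of $V$. The unit vectors are $e^i$. The support function is $h_V(w)=\sup_{y\in V}w\tr y$, so $h_{B_1}(w)=\|w\|_\infty$. For closed convex $W$ we have $U\subseteq W$ if and only if $h_U\le h_W$. In particular,
\begin{equation}\label{cancel}
U+B_\epsilon\subseteq W+B_\epsilon\quad\Longrightarrow\quad U\subseteq W .
\end{equation}

PSPACE and EXPTIME are the classes of problems solvable in polynomial space and in time $2^{n^{O(1)}}$, where $n$ is the input length. A problem with a promise is \emph{complete} for a class if it can be solved with these resources on all inputs satisfying the promise, and every problem of the class reduces to such inputs in polynomial time. We use three standard facts \cite{AB09}.
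\begin{enumerate}
\item Truth of quantified Boolean formulas is PSPACE-complete.
\item By the time hierarchy theorem, for each EXPTIME-hard problem there is $c>0$ such that every deterministic algorithm needs $2^{n^c}$ steps on infinitely many inputs.
\item Suppose $S$ maps each use working space $\Sigma$, and all intermediate strings have length at most $2^\Sigma$. Then their composition can be evaluated in space $O(S\Sigma)$, by recomputing bits on demand.
\end{enumerate}

\section{Problem formulation and solution concepts}

Fix integers $a\ge2$ and $b\ge5$. Constants and polynomials below may depend on them. A \emph{system} has nodes $1,\dots,S$, with root $1$. Node $s$ has a list of $b_s\le b$ successors $s_1,\dots,s_{b_s}>s$, possibly with repetitions, and a closed convex \emph{stage} $X_s\subseteq(\R^a)^{1+b_s}$. For a family $W=(W_s)$ of subsets of $\R^a$ let
\[
\Phi_s(W)=\{y:\ \exists\,y_j\in W_{s_j}\text{ with }(y,y_1,\dots,y_{b_s})\in X_s\}.
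\]
We call $y,y_1,\dots,y_{b_s}$ \emph{states}. If $b_s=0$, then $\Phi_s(W)=X_s$. The problem is to
\begin{equation}\tag{B}\label{B}
\text{compute }V_1,\quad\text{where }V_s=\Phi_s(V)\text{ for }s=S,\dots,1 .
\end{equation}
The convex sets $V_s$ are the \emph{value sets}.

\begin{definition}
A system is \textbf{centred} if $(B_1)^{1+b_s}\subseteq X_s$ for all $s$. It is \textbf{$\kappa$-bounded} if $X_s\subseteq(B_\kappa)^{1+b_s}$ for all $s$. It is \textbf{polyhedral} if the stages are given as $X_s=\{z:G_sz\le g_s\}$ with rational $G_s,g_s$.
\end{definition}

Centredness is a Slater condition. If one can assign a state to each node so that every stage constraint holds with an interior point, then translation and scaling make the system centred. In a centred system $B_1\subseteq V_s$ for all $s$.

\begin{definition}
A polytope $W$ is a \textbf{relative $\epsilon$-approximation} of $V$ if $(1-\epsilon)V\subseteq W\subseteq(1+\epsilon)V$. Finite sets $P\subseteq V$ and $\cY\subseteq\R^a$ form an \textbf{$(\epsilon,\delta)$-approximation} of a closed convex set $V$ if
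\[
V_\infty\subseteq\cone\cY,\qquad d_H(V_\infty\cap B_1,\cone\cY\cap B_1)\le\delta,
\]
and $V\subseteq\conv P+\cone\cY+B_\epsilon$.
\end{definition}

The second notion is the image of a finite $(\epsilon,\delta)$-solution of \cite{KR23}. Our lower bounds already hold for a much weaker task. Given a centred system, a weight $w$ and $\alpha>0$,
\begin{equation}\tag{G}\label{G}
\text{decide whether }h_{V_1}(w)\ge2\alpha\text{ or }h_{V_1}(w)\le\alpha,
\end{equation}
under the promise that one of the two holds. The next lemma records what the scenario tree provides.

\begin{lemma}\label{lem:tree}
Consider a polyhedral system and rational $w,\alpha$. For $\tau\ge0$, let $h(\tau)$ be the value of $h_{V_1}(w)$ after $\tau$ is added to every entry of every $g_s$. There is a fixed polynomial such that, if $k$ is its value at the input length and $H=2^{2^k}$, the following hold.
\begin{enumerate}
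\item Emptiness and boundedness of $V_1$, and the value $h(0)$, can be determined in exponential time.
\item If $V_1\ne\emptyset$, then $h(\tau)\le h(0)+H\tau$.
\item If $h(0)\ge2\alpha$, this remains true after each $X_s$ is intersected with $(B_H)^{1+b_s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce one state for each of the at most $b^S$ paths starting at the root. Then $h(\tau)$ is the value of a linear program of exponential size. Linear programs are solvable in polynomial time, which gives 1. A solvable rational system of linear inequalities has a solution of polynomial bit size \cite[Chapter 10]{S86}. So if $h(0)$ is finite, some dual optimal solution has norm at most $H$, and weak duality gives 2. Applying the same fact to the primal constraints together with $w\tr y\ge2\alpha$ gives 3.
\end{proof}

\section{Scalarizations and error propagation for (B)}

A \emph{scalarization} at node $s$ minimizes over $X_s$ a closed convex function chosen by the algorithm. The function may take the value $+\infty$, so further constraints can be included. For compact $X_s$ the answer is a minimizer or a report of infeasibility. It may come with half-spaces containing $X_s$, such as those obtained from dual solutions. This covers the three scalarizations of \cite{KR23}, applied to $\Phi_s(W)$ for known polytopes $W_{s_j}$.

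Scalarizations yield only approximations of $\Phi_s(W)$. We first show that absolute errors cause a loss that is independent of the number of stages.

\begin{theorem}\label{thm:stable}
Consider a centred system, bounded or not, and $0<\epsilon<1$. Suppose closed convex sets $W_s$ satisfy
\[
W_s\subseteq\Phi_s(W)+B_\epsilon\quad\text{and}\quad\Phi_s(W)\subseteq W_s+B_\epsilon
\]
for all $s$. Then $(1-\epsilon)V_s\subseteq W_s\subseteq(1+\epsilon)V_s$ for all $s$.
\end{theorem}
\begin{proof}
Assume the claim for the successors of $s$, and write $\mathbf y=(y_1,\dots,y_{b_s})$. Let $y\in W_s$. Then $y=u+e$ with $e\in B_\epsilon$, $(u,\mathbf y)\in X_s$ and $y_j\in(1+\epsilon)V_{s_j}$. Since
\[
\frac{(y,\mathbf y)}{1+\epsilon}=\frac1{1+\epsilon}(u,\mathbf y)+\frac\epsilon{1+\epsilon}(e/\epsilon,0)\in X_s,
\]
we get $y\in(1+\epsilon)V_s$.

Now let $(y,\mathbf y)\in X_s$ with $y_j\in V_{s_j}$. For each $e\in B_\epsilon$, the point $(1-\epsilon)(y,\mathbf y)+\epsilon(e/\epsilon,0)$ lies in $X_s$, and its successor states lie in the sets $W_{s_j}$. Thus $(1-\epsilon)y+B_\epsilon\subseteq\Phi_s(W)\subseteq W_s+B_\epsilon$, and \eqref{cancel} gives $(1-\epsilon)y\in W_s$.
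\end{proof}

\begin{lemma}\label{lem:rel}
Consider a centred system and $0<\xi<1$. If $(1-\xi)\Phi_s(W)\subseteq W_s\subseteq(1+\xi)\Phi_s(W)$ for all $s$, then $(1-\xi)^SV_1\subseteq W_1\subseteq(1+\xi)^SV_1$.
\end{lemma}
\begin{proof}
As $X_s$ is convex and contains $0$, we have $\theta\Phi_s(V)\subseteq\Phi_s(\theta V)$ for $0<\theta\le1$ and $\Phi_s(\theta V)\subseteq\theta\Phi_s(V)$ for $\theta\ge1$. Since $\Phi_s$ is monotone, backward induction gives the inclusions at node $s$ with exponent $S-s+1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stable} applies to the sets $\conv P+\cone\cY$ obtained from $(\epsilon,0)$-approximations of the steps. Thus the recursion is stable whenever recession cones are computed exactly. Example~\ref{ex:delta} shows what can happen for $\delta>0$.
\end{remark}

\section{Algorithm for a bounded problem (B)}

A relative approximation allows points to move along rays through the origin. It therefore suffices to approximate a few slices, each of dimension $a-1$.

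\begin{alg}\label{alg}
Algorithm for a centred $\kappa$-bounded system.
\begin{description}
\item[Input] The system, the bound $\kappa\ge2$ and a tolerance $0<\epsilon<1$.
\item[Initialization] Set $\xi=1/\lceil6S/\epsilon\rceil$, $\gamma=\sqrt{\kappa\xi/a}$ and
\[
\mathcal R=\{2^j(1+l\xi)/a:\ j,l\in\Z,\ 0\le j\le\log_2(a\kappa),\ 0\le l<1/\xi\}.
\]
\item[Iteration] For $s=S,\dots,1$:
\begin{enumerate}
\item For each $r\in\mathcal R\cup(-\mathcal R)$ and $i\le a$, let $F$ be the hyperplane through $re^i$ orthogonal to $e^i$. Take a $\gamma$-net of the Euclidean sphere in $F$ with centre $re^i$ and radius $2\kappa$. For each net point find the Euclidean nearest point of $\Phi_s(W)\cap F$, unless this set is empty.
\item Let $W_s$ be the convex hull of all points found.
\end{enumerate}
\item[Output] The polytope $W_1$.
\end{description}
\end{alg}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} returns a relative $\epsilon$-approximation of $V_1$ using
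\[
O\big(S\,(S/\epsilon)^{a/2}\,\kappa^{(a-2)/2}\log\kappa\big)
\]
scalarizations. This remains true if each point found is moved by at most $\xi$.
\end{theorem}
\begin{proof}
The spheres have dimension $a-2$, so nets of $O((\kappa/\xi)^{(a-2)/2})$ points exist. There are $O(\xi^{-1}\log\kappa)$ hyperplanes per node, which gives the count.

Fix $s$ and assume inductively that $0\in W_{s_j}$ for all $j$. Then $U=\Phi_s(W)$ is compact and $B_1\subseteq U\subseteq B_\kappa$. Consider a nonempty slice $U\cap F$ and a Euclidean unit vector $u$ parallel to $F$. Let $x$ maximize $u\tr x$ on the slice. The point $z=x+tu$ lies on the sphere for some $t\ge\kappa$. Let $z'$ be a net point within $\gamma$ of $z$, and let $x'$ be its nearest point in the slice. From $(z'-x')\tr(x-x')\le0$ we get, as in \cite{BI75},
\[
t\,u\tr(x-x')\le\gamma\|x-x'\|_2-\|x-x'\|_2^2\le\gamma^2/4 .
\]
Hence, for every $w$, some computed point maximizes $w$ on the slice up to an error $\|w\|_2\gamma^2/(4\kappa)\le\xi\|w\|_\infty\le\xi h_U(w)$.

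Now let $y$ maximize $w\ne0$ on $U$. Then $\|y\|\ge1$, so some coordinate of $y$ has absolute value in $[1/a,\kappa]$. Thus $\theta y\in U$ lies on one of the hyperplanes for some $\theta\in[1-\xi,1]$. Allowing for the displacement of the points, we obtain
\[
(1-3\xi)h_U\le h_{W_s}\le(1+\xi)h_U .
\]
In particular $0\in W_s$. Lemma~\ref{lem:rel}, applied with $3\xi\le\epsilon/(2S)$, completes the proof.
\end{proof}

The exponent $(a-2)/2$ cannot be improved, even if only one weighted sum is wanted and the nodes may be visited in any order.

\begin{theorem}\label{thm:lower}
Let $a\ge3$ and let $\kappa$ be large. Every deterministic algorithm for \eqref{G} on centred $\kappa$-bounded systems needs $\Omega((\kappa/\log\kappa)^{(a-2)/2})$ scalarizations in the worst case, already for $S=O(\log\kappa)$.
\end{theorem}
\begin{proof}
Write states as $(t,x)\in\R\times\R^{a-1}$. Put $n=\lceil\log_2\kappa\rceil$, $J=(a-2)n$, $R=\kappa/a$ and $\eta=(32J+72)/R$. Let $g_1,\dots,g_J$ rotate $x$ by the angles $2\pi/2^j$, $1\le j\le n$, first in the coordinate plane $(1,2)$, then in $(2,3)$, and so on. Expand the spherical coordinates of a Euclidean unit vector $v\in\R^{a-1}$ in binary. This gives a subsequence whose composition $g$ satisfies $\|ge^1-v\|_2\le a\pi/\kappa\le\sqrt\eta$, so that
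\begin{equation}\label{angle}
v\tr ge^1\ge1-\eta/2 .
\end{equation}

The system is a chain consisting of a root, one node for each $g_l$, and a leaf. The root requires that $y$ is within Euclidean distance $1$ of the segment $[0,R(1,e^1)]$ and that $\|y_1-y\|_2\le2$. The node for $g_l$ lists the next node twice and requires $\|y_1-y\|_2\le2$ and $\|y_2-g_ly\|_2\le2$. The leaf is one of
\[
C=\{(t,x):\|x\|_2\le t+3\},\qquad C_v=\{(t,x)\in C: v\tr x\le(1-\eta)(t+3)\}.
\]
All states are restricted to $B_\kappa$. These systems are centred once $\eta\le1/2$. Take $w=(1,0)$ and $\alpha=R/2$.

With leaf $C$ we have $R(1,e^1)\in V_1$, so $h_{V_1}(w)\ge2\alpha$. With leaf $C_v$, let $y\in V_1$ be within distance $1$ of $\tau(1,e^1)$, $\tau\ge0$. Along the path that selects $g$ we reach a state in $C_v$ within Euclidean distance $2J+3$ of $\tau(1,ge^1)$. By \eqref{angle}, $\tau\eta/2\le3+2(2J+3)$, that is, $\tau\le R/4$. Hence $h_{V_1}(w)\le R/4+1\le\alpha$.

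A point of $C\setminus C_v$ has $x\neq0$, and $x/\|x\|_2$ is within $\sqrt{2\eta}$ of $v$. So there are $\Omega(\eta^{-(a-2)/2})$ vectors $v$ for which the sets $C\setminus C_v$ are disjoint. Answer all scalarizations according to the leaf $C$. An answer is also valid for $C_v\subseteq C$, unless it contains a minimizer in $C\setminus C_v$. Each answer therefore excludes at most one $v$, and the algorithm must exclude them all.
\end{proof}

For polyhedral systems we need a source of hard instances. A \emph{shift circuit} has $S$ gates that compute subsets of $\Z$. Each gate is the set $\{0\}$, a union or an intersection of two earlier gates, or a shift $I+l$ of an earlier gate, where $l=\pm2^j$ and $0\le j\le S$. The \emph{height} of a gate is the length of the longest path from it to a gate $\{0\}$.

\begin{lemma}\label{lem:circuit}
It is PSPACE-hard to decide whether the last gate of a shift circuit contains $0$.
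\end{lemma}
\begin{proof}
Take a quantified formula with variables $x_0,\dots,x_{n-1}$, the last being innermost, and with negations only on variables. Identify an assignment with $\sum x_j2^j$. The assignments with $x_j=0$ arise from $\{0\}$ by the operations $I\mapsto I\cup(I+2^i)$, $i\ne j$. A shift by $2^j$ gives those with $x_j=1$. Unions and intersections then give the satisfying assignments. For $j=n-1,\dots,0$, replace $I$ by $I\cup(I-2^j)$ if $x_j$ is existential, and by $I\cap(I-2^j)$ otherwise. After step $j$, the set $I\cap[0,2^j)$ consists of the assignments of $x_0,\dots,x_{j-1}$ that make the rest of the formula true.
\end{proof}

Suppose that vectors $p_i,w_i\in\R^a$, $i\in\Z$, and an invertible matrix $M$ satisfy $Mp_i=p_{i+1}$ and $w_i\tr M=w_{i-1}\tr$. We turn a circuit into a system, with the last gate as root, by the dictionary
\begin{equation}\label{dict}
\begin{aligned}
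\{0\}&\ \to\ [0,p_0], &\qquad I\cup I'&\ \to\ V+V',\\
I+l&\ \to\ M^lV, & I\cap I'&\ \to\ V\cap V'.
\end{aligned}
\end{equation}
By induction, the value set of a gate $I$ contains $0$ and all $p_i$ with $i\in I$. The weight $w_i$ will detect that $i\notin I$.

\begin{theorem}\label{thm:bounded}
Consider centred $\kappa$-bounded polyhedral systems.
\begin{enumerate}
\item A relative $\epsilon$-approximation of $V_1$ can be computed in time polynomial in the input length, $1/\epsilon$ and $\kappa$.
\item For $a=2$ the same holds with $\log\kappa$ in place of $\kappa$.
\item For $a\ge3$ and $\kappa$ in binary, \eqref{G} is PSPACE-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Working backwards, let $Z_s$ consist of the points of $(\epsilon/a)\Z^a$ within distance $\epsilon$ of $\Phi_s(W)$, and put $W_s=\conv Z_s$. There are $O((\kappa/\epsilon)^a)$ candidates, and each is tested by a linear program. Theorem~\ref{thm:stable} applies.

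2. Run Algorithm~\ref{alg}, rounding the points to $\xi\Z^2$. The slices are segments, and their end points are found by linear programming. The rounded points have $O(\log(\kappa S/\epsilon))$ bits.

3. A relative $1/4$-approximation decides \eqref{G}. By Carath\'eodory's theorem, a grid point lies in $Z_s$ if and only if the linear program from part 1 is feasible using only $a+1$ points of each $Z_{s_j}$. Enumerating these points and testing them recursively takes polynomial space.

For hardness let $a=3$; further coordinates can be restricted to $[-1,1]$. Given a shift circuit, put $K=4^{S+2}$, $\alpha=K^S$ and
\[
p_i=2\alpha(1,i,i^2),\quad w_i=(1-i^2,2i,-1),\quad M(t,x,z)=(t,x+t,z+2x+t).
\]
Then $w_i\tr p_j=2\alpha(1-(i-j)^2)$ and $\|w_i\|_\infty\le1+i^2$. Take the stages given by \eqref{dict}, add $(B_1)^{1+b_s}$ to each, and intersect with $(B_\kappa)^{1+b_s}$ for $\kappa=6\alpha(S2^S)^2$. The dimension is fixed, so inequality descriptions can be found in polynomial time. Every element $i$ of a gate has $|i|\le S2^S$, so its value set still contains $p_i$.

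We claim that a gate $I$ of height $t$, with value set $V$, satisfies
\[
h_V(w_i)\le K^t(1+i^2)\qquad\text{for all }i\notin I .
\]
This is clear for $t=0$. Suppose it holds with a constant $e\ge1$ in place of $K^t$ for the successors. Then it holds with $e+2$ for an intersection and with $2e+3$ for a union. For a shift it holds with $2(1+l^2)(e+1)+1$, because $1+(i-l)^2\le2(1+l^2)(1+i^2)$. All three constants are at most $Ke$, which proves the claim. So $h_{V_1}(w_0)$ is at least $2\alpha$ if the last gate contains $0$, and at most $\alpha$ otherwise.
\end{proof}

\begin{remark}\label{rem:growth}
The second column of the table also covers unbounded stages of linear growth. Suppose $\|y_j\|\le L(1+\|y\|)$ on every $X_s$, and only $V_1\cap B_R$ is wanted, with $R\ge1$. Then all states can be restricted to $B_\kappa$ for $\kappa=(1+R)(1+L)^S$. For $a=2$ this gives a fully polynomial approximation scheme.
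\end{remark}

\section{Complexity of a general problem (B)}

We now drop boundedness. We first work in the plane without any Slater condition, and restore centredness in Lemma~\ref{lem:centre}.

Let $L(\mu)=\{(x,\mu x):x\in\R\}$. Since
\begin{equation}\label{line}
L(\mu^2)=\{(x,z):\ \exists\,y\text{ with }(x,y)\in L(\mu),\ (y,z)\in L(\mu)\},
\end{equation}
the line $L(\mu^{2^j})$ is the value set of a system with $j+1$ nodes whose stages are subspaces. The main step is an analogue of \eqref{line} for nonlinear maps.

\begin{definition}
A map $f:\R\to\R$ is \textbf{$\lambda$-admissible} if both functions
\[
P_\pm(x)=\lambda^2x^2-(f(x)\mp1)^2
\]
are convex and $2\lambda^2$-Lipschitz. Its \textbf{code} is the triple $(E_+,E_-,L(\lambda^2))$, where $E_\pm\subseteq\R^2$ is the epigraph of $P_\pm$.
\end{definition}

\begin{lemma}\label{lem:double}
If $f$ is $\lambda$-admissible, then $f\circ f$ is $\lambda^2$-admissible. The epigraph $E'_\pm$ in its code consists of all $(x,z)$ for which there are $u,v,r,t$ with
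\begin{equation}\label{double}
\begin{gathered}
(x,u)\in E_+,\qquad(x,v)\in E_-,\qquad\big(\tfrac{u-v}4,r\big)\in E_\pm,\\
\big(\tfrac{u+v}2+1,t\big)\in L(\lambda^2),\qquad z\ge r+t .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Define the convex functions
\[
\Psi_\pm(u,v)=\lambda^2\big(\tfrac{u+v}2+1\big)+P_\pm\big(\tfrac{u-v}4\big).
\]
They are nondecreasing in $u$ and in $v$, because $P_\pm$ is $2\lambda^2$-Lipschitz. Hence $P'_\pm(x):=\Psi_\pm(P_+(x),P_-(x))$ is convex, and \eqref{double} describes its epigraph. Monotonicity and the identity $\Psi_\pm(u+c,v+c)=\Psi_\pm(u,v)+\lambda^2c$ show that $\Psi_\pm$ is $\lambda^2$-Lipschitz in the maximum norm. So $P'_\pm$ is $2\lambda^4$-Lipschitz. Finally,
\[
\frac{P_+(x)-P_-(x)}4=f(x),\qquad\frac{P_+(x)+P_-(x)}2+1=\lambda^2x^2-f(x)^2,
\]
and therefore
\[
P'_\pm(x)=\lambda^4x^2-\lambda^2f(x)^2+P_\pm(f(x))=\lambda^4x^2-(f(f(x))\mp1)^2 .\qedhere
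\]
\end{proof}

Each of the two sets \eqref{double} is one node with four successors and a fixed polyhedral stage. Thus $3T$ nodes turn the code of $f$ into the code of its $2^T$-th iterate. The next lemma supplies admissible maps.

\begin{lemma}\label{lem:zigzag}
Let $y_0<\dots<y_J$ be numbers in $[-1+1/\lambda,1-1/\lambda]$ with gaps at least $2/\lambda$. Put $f(x)=(-1)^j\lambda(x-y_j)$, where $y_j$ is nearest to $x$. Then $f$ is well defined and $\lambda$-admissible. With $y_j^\pm=y_j\pm(-1)^j/\lambda$,
\begin{equation}\label{base}
P_\pm(x)=\lambda^2\max_j\big(2xy_j^\pm-(y_j^\pm)^2\big).
\end{equation}
\end{lemma}
\begin{proof}
The two definitions of $f$ agree at each midpoint $m_i=(y_i+y_{i+1})/2$. If $y_j$ is nearest to $x$, then $(f(x)\mp1)^2=\lambda^2(x-y_j^\pm)^2$. The sequence $(y_i^\pm)$ is nondecreasing and has the same midpoints as $(y_i)$. So
\[
(x-y_{i+1}^\pm)^2-(x-y_i^\pm)^2=2(y_{i+1}^\pm-y_i^\pm)(m_i-x)
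\]
is nonpositive for $i<j$ and nonnegative for $i\ge j$. Thus $i=j$ minimizes $(x-y_i^\pm)^2$, which gives \eqref{base}. Convexity follows, and $|y_j^\pm|\le1$ gives the Lipschitz bound.
\end{proof}

\begin{theorem}\label{thm:empty}
Deciding whether $V_1\ne\emptyset$ is EXPTIME-complete for polyhedral systems with $a=2$ and at most four successors per node.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:tree}. For hardness fix a language in EXPTIME and a one-tape machine deciding it.

\emph{Step 1: a recurrence.} On an input of length $n$, let the machine halt within $2^p\ge n+2$ steps, where $p$ is a polynomial in $n$. We may assume that it starts in cell $1$, never visits cell $0$, and erases its tape before accepting. Number the possible contents of a cell, including the state of the head if present, by $0,\dots,q-1$, with $0$ for a blank cell. The next content of a cell is a function $\rho$ of the contents of its left neighbour, itself and its right neighbour. Define $\rho$ so that an accepting head disappears and a rejecting configuration is repeated. From time $2^p+1$ on the configuration is constant, and it is zero exactly if the input is accepted.

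Let $m=2^{p+1}$. Cells $0$ and $m$ are always blank. Let $c_{t(m+1)+j}$ be the content of cell $j\in\{0,\dots,m\}$ at time $t$, and put $c_{-2}=c_{-1}=0$. Then
\[
c_{i+m}=\rho(c_{i-2},c_{i-1},c_i)\qquad(i\ge0).
\]
Encode the three arguments by the digit $d_i=c_i+qc_{i-1}+q^2c_{i-2}\in\{0,\dots,q^3-1\}$, and write $c_{i+m}=\rho(d_i)$.

\emph{Step 2: an admissible map.} Put $\lambda=8q^3$, $\mu=\lambda^{-m}$ and $\theta=\mu(1+q/\lambda+q^2/\lambda^2)$. Note that $\theta q\le1/4$. Let $d_l^{(i)}$ be the digit $d_l$ computed after all $c_j$ with $j\ge i+m$ are replaced by $0$, and define
\[
x_i=8\sum_{l\ge i}d_l^{(i)}\lambda^{i-l-1}\in[0,1].
\]
We have $d_i^{(i)}=d_i$. In passing from $i$ to $i+1$, the symbol $c_{i+m}$ enters the digits with indices $i+m$, $i+m+1$, $i+m+2$, with weights $1,q,q^2$. Hence
\begin{equation}\label{orbit}
x_{i+1}=\lambda x_i-8d_i+8\theta\rho(d_i).
\end{equation}
Define $y_0,\dots,y_{2q^3-2}$ by
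\[
y_{2d}=\frac{8d-8\theta\rho(d)}\lambda,\qquad y_{2d+1}=\frac{8d+4}\lambda .
\]
These numbers lie in $[-2/\lambda,1-8/\lambda]$ and have gaps at least $2/\lambda$. Let $f$ be the map of Lemma~\ref{lem:zigzag}. By \eqref{orbit}, $x_i-y_{2d_i}=x_{i+1}/\lambda\in[0,1/\lambda]$. So $y_{2d_i}$ is nearest to $x_i$, and $f(x_i)=x_{i+1}$.

The number $x_0$ has $O(n)$ bits and is read off from the input. Put $T=2p+4$ and $N=2^T$. We have $x_N=0$ if and only if $c_{N-2},\dots,c_{N+m-1}$ all vanish. Since $N-2\ge(2^p+1)(m+1)$, these symbols list every cell of the final configuration. Thus $x_N=0$ exactly if the input is accepted.

\emph{Step 3: the system.} By \eqref{line}, $p+2$ nodes produce $L(\mu)$. Each $y_j^\pm$ is an affine function of $\mu$ with fixed rational coefficients. Hence the terms in \eqref{base} are affine in $x,\mu x,\mu,\mu^2$. These quantities are available from the three successor states $(x,\mu x)$, $(1,\mu)$, $(\mu,\mu^2)$ in $L(\mu)$. So three more nodes produce the code of $f$. By Lemma~\ref{lem:double}, $3T$ further nodes produce the code $(E_+,E_-,L(\Lambda^2))$ of the $N$-th iterate, where $\Lambda=\lambda^N$. The root imposes
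\[
(x_0,u)\in E_+,\qquad(x_0^2,t)\in L(\Lambda^2),\qquad u\le t-1 .
\]
This is feasible if and only if $\Lambda^2x_0^2-(x_N-1)^2\le\Lambda^2x_0^2-1$. As $x_N\in[0,1]$, this means $x_N=0$. The numbers $\mu$ and $\Lambda$ never occur as coefficients, so the system is constructed in polynomial time.
\end{proof}

The system just built is highly sensitive to its data, and one might expect a Slater condition to exclude it. With unbounded stages it does not, because the computation can be moved so far out that a unit ball is negligible.

\begin{lemma}\label{lem:centre}
Consider a polyhedral system with $0\in X_s$ and $b_s\le4$ for all $s$. Let $w$ be rational with $\|w\|_\infty\le2$, and put $h=h_{V_1}(w)$. In polynomial time one can construct a centred polyhedral system of the same dimension, with at most five successors per node, whose root has the value set
\begin{equation}\label{box}
\{u\in\R:-1\le u\le h'\}\times[-1,1]^{a-1}.
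\end{equation}
Here $h'\le2$ if $h\le1/8$, $h'\ge4$ if $h\ge1$, and $h'=\infty$ if $h=\infty$.
\end{lemma}
\begin{proof}
Scale each row of $(G_s,g_s)$ to have norm at most $1$. Note that $g_s\ge0$. Take $k$, $H$ and $h(\tau)$ from Lemma~\ref{lem:tree} for the scaled system.

We first build an amplifier, using two coordinates $(x,t)$ and leaving the others free. Start from $N_0=\{t\le2(x+1)\}$. Let $N_{j+1}$ consist of all $(x,t)$ for which there are $(x',t'),(x'',t'')\in N_j$ with
\[
x'-x\le2,\qquad x''-t'\le2,\qquad t-t''\le2 .
\]
These stages are centred. If $N_j=\{t\le\mu(x+\beta)\}$ with $\mu\ge2$ and $\beta\ge1$, then $N_{j+1}=\{t\le\mu^2(x+\beta')\}$ with $\beta'=(\beta+2)(1+1/\mu)+2/\mu^2\le5\beta$. Hence
\begin{equation}\label{amp}
N_k=\{t\le H(x+\beta)\}\quad\text{for some }\beta\in[1,5^k].
\end{equation}

Put $c=48\cdot5^k$ and $R=H(c+\beta)$. Give each original node one more successor, with state $(x,t)\in N_k$, and replace its constraints by
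\[
x\le c,\qquad G_sz-tg_s\le\mathbf 1 .
\]
The new stage is centred by the scaling of the rows. Since $g_s\ge0$, the choice $t=R$ is the least restrictive. So the new value sets are $R$ times those of the system with right-hand sides $g_s+\mathbf 1/R$. In particular, the supremum of $w$ over the old root becomes $\hat h=R\,h(1/R)$, and $Rh\le\hat h\le Rh+H$.

Finally add a new root with state $(u,v)\in\R\times\R^{a-1}$. Its successors are the old root, with state $y$, and $N_k$, with state $(x,t)$. Its constraints are
\[
u\ge-1,\qquad\|v\|_\infty\le1,\qquad-t-w\tr y\le3,\qquad x+\tfrac c4(u-1)\le1 .
\]
This stage is centred. Eliminating $y,t,x$ gives \eqref{box} with
\[
h'=1+\frac4c\Big(1+\beta+\frac{3+\hat h}H\Big).
\]
Thus $h'\ge1+4h$. If $h\le1/8$, then $h'\le1+\frac4c\big(4+\beta+\frac{c+\beta}8\big)\le\frac32+\frac{24\beta}c\le2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $a\ge3$. For centred polyhedral systems, both \eqref{G} and the problem of deciding whether $V_1$ is bounded are EXPTIME-complete. Consequently there is $c>0$ such that, for any $\epsilon>0$ and $0\le\delta<1$, every deterministic algorithm computing an $(\epsilon,\delta)$-approximation of $V_1$ needs $2^{n^c}$ steps on infinitely many inputs, where $n$ is the input length.
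\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:tree}. For hardness take a planar system as in Theorem~\ref{thm:empty}. Append a third coordinate $t\ge0$ to all states and require it to agree between a node and its successors. Replace $G_sz\le g_s$ by $G_sz\le tg_s$, and set any further coordinates to zero. Every stage now contains the origin. For $t>0$, the point $(y,t)$ lies in a new value set exactly if $y/t$ lies in the old one. So for $w=e^3$ we have $h=\infty$ if the planar system is feasible, and $h=0$ otherwise.

Lemma~\ref{lem:centre} gives a centred system with $h'=\infty$ or $h'\le2$, respectively. This proves both hardness claims, with weight $e^1$ and $\alpha=2$ in \eqref{G}. In an $(\epsilon,\delta)$-approximation with $\delta<1$, we have $\cone\cY=\{0\}$ if and only if $V_1$ is bounded. The time hierarchy theorem gives the last claim.
\end{proof}

\begin{remark}
The lower bound is not caused by the size of the output, since $V_1$ is the box \eqref{box}. Nor does it depend on asking for a recession cone. Adding $u\le4$ at the root makes $V_1$ a bounded box, and it remains EXPTIME-hard to tell $h'=4$ from $h'\le2$. No assumption is made on how an algorithm represents the intermediate sets.
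\end{remark}

\begin{theorem}\label{thm:two}
For centred polyhedral systems with $a=2$, problem \eqref{G} is PSPACE-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:tree}, restricting all states to $B_H$ preserves the promise and the answer. Run Algorithm~\ref{alg} with $\kappa=H$ and $\epsilon=1/4$, rounding to $\xi\Z^2$. Since $\log_2H=2^k$, the lists of points have at most exponential bit length. Each end point of a slice is found by running through the triples of points from each successor's list, and through the bases of the resulting linear program in a bounded number of variables. This takes a bounded number of nested loops. Each test or output involves a bounded number of arithmetic operations, each of which is possible in polylogarithmic space. So one node needs space polylogarithmic in the length of the lists, which is polynomial in the original input. Composing the $S$ steps proves membership.

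For hardness take a shift circuit with $S$ gates. Put $Q=2^{S+4}$ and
\[
p_i=(Q^i,Q^{2i}),\qquad w_i=(2Q^{-i},-Q^{-2i}),\qquad M=\operatorname{diag}(Q,Q^2).
\]
Then $w_i\tr p_j=1-(1-Q^{j-i})^2$ equals $1$ for $j=i$ and is at most $2/Q$ otherwise. Apply \eqref{dict}. The map $M^l$ is implemented with the two extra successors $L(Q^l)$ and $L(Q^{2l})$, which need $O(S)$ nodes by \eqref{line}. All stages contain the origin.

By induction, a gate $I$ of height $t$ has $h_V(w_i)\le2^{t+1}/Q$ for all $i\notin I$: a sum at most doubles the bound, and the other operations preserve it. So $h_{V_1}(w_0)$ is at least $1$ if the last gate contains $0$, and at most $1/8$ otherwise. Lemmas~\ref{lem:circuit} and~\ref{lem:centre} finish the proof.
\end{proof}

\section{Examples}

\begin{example}
Exact value sets can be doubly exponentially large in the plane. By Lemma~\ref{lem:zigzag} with $y_0=-1/2$ and $y_1=1/2$, the map $f(x)=2-4|x|$ is $4$-admissible. Start from its code and apply \eqref{line} and \eqref{double} for $T$ periods. This is a time-homogeneous recursion with three nodes per period.

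Every point of $[-1,1]$ has two preimages under $f$ in $[-1,1]$. So the $2^T$-th iterate takes the value $1$ at $2^{2^T}$ points. At each of them, $P_+$ touches a parabola from below, and an affine piece can do so only once. Hence $E_+$ has at least $2^{2^T}$ edges, although the scenario tree has at most $4^T$ leaves.
\end{example}

\begin{example}\label{ex:delta}
Theorem~\ref{thm:stable} has no counterpart for $\delta$. Let $a=2$, and take $N_k$ from \eqref{amp} for an arbitrary $k$, with $H=2^{2^k}$. One more centred node, with constraints $x'-x\le2$, $t-t'\le2$ and $t\ge-1$ for $(x',t')\in N_k$, has the value set
\[
U=\{(x,t):-1\le t\le H(x+2+\beta)+2\}.
\]
Its vertex and $\cY=\{e^1,e^2\}$ form a $(0,2/H)$-approximation of $U$. Let the root require $\|y-(x,t)\|\le2$ and $x\le1$ for some $(x,t)\in U$. Then $V_1$ is bounded. It becomes unbounded if $U$ is replaced by its vertex plus $\cone\cY$. So in a centred system with $k+3$ nodes and coefficients of size at most $2$, one step with tolerance $\delta=2^{1-2^k}$ can give the final recession cone the largest possible error.
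\end{example}

\section{Conclusions}

Under a Slater condition, the two tolerances of an $(\epsilon,\delta)$-solution behave very differently in the set-valued Bellman recursion. Errors in the points do not accumulate, and bounded stages can be handled with a number of scalarizations whose exponent $(a-2)/2$ in $\kappa$ is optimal. Recession cones, in contrast, can carry an arbitrary exponential-time computation already in dimension three.

An efficient method for unbounded recursions must therefore use properties of the model beyond convexity, strict feasibility and low dimension. Linear growth is such a property in dimension two (Remark~\ref{rem:growth}). Our lower bounds are worst-case results, and they do not assert that any particular financial model is hard. We have also not determined the best joint dependence on $S$ and $\epsilon$ in Theorem~\ref{thm:upper}.

\end{document}
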